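# Quadratic modeling from comparisons and its application in a faster random subspace derivative-free method

Claude

*Autonomous unpublished manuscript*

**Abstract.** Random subspaces are a standard way to extend model-based derivative-free optimization (DFO) to high dimensions. For functions with a Lipschitz Hessian, Chen, Hare and Wiebe gave a random subspace trust-region method with quadratic models and an expected iteration bound of $\mathcal O(\epsilon^{-2})$. This paper gives a method that reaches a second-order $\epsilon$-stationary point in $\widetilde{\mathcal O}(\epsilon^{-3/2})$ expected iterations and only needs to compare function values. The expected number of comparisons is at most $\widetilde{\mathcal O}(n^2+n^{4/3}\epsilon^{-3/2})$, which improves the known bound $\widetilde{\mathcal O}(n^2\epsilon^{-3/2})$ for this oracle. More generally, $n^{4/3}$ can be replaced by a sum over the Hessian spectrum. If the singular values decay like $i^{-\beta}$ with $\beta>2$, the bound is $\widetilde{\mathcal O}(\epsilon^{-3/2-2/(3\beta+2)})$, with $n$ appearing only in logarithms. This improves the known bounds even for methods that see exact function values. A parameter-free version attains these bounds for all $\epsilon$ at once and converges almost surely.

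## 1 Introduction

Derivative-free optimization (DFO) concerns the minimization of a function $f:\mathbb R^n\to\mathbb R$ whose derivatives are unavailable. Model-based methods fit local models to sampled values. Since a full quadratic model needs about $n^2/2$ samples, large problems are often treated in random subspaces [7].

Chen, Hare and Wiebe [12] introduced QARSTA, a random subspace trust-region algorithm with $Q$-fully quadratic models. They assume a Lipschitz Hessian, a lower bound on $f$, and bounded model Hessians. Their main result states that $\inf_k\|\nabla f(x_k)\|=0$ almost surely, and that a gradient of norm at most $\epsilon$ is reached in $\mathcal O(\epsilon^{-2})$ expected iterations. Later analyses of model-based subspace methods give $\mathcal O(n\epsilon^{-2})$ evaluations [9, 11]. Second-order guarantees are known for low effective rank or low accuracy [8]. With derivatives and low-rank Hessians, random subspace cubic regularization needs $\mathcal O(\epsilon^{-3/2})$ iterations [10].

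Better evaluation bounds come from other methods. Finite-difference versions of the algorithms of Li and Lin [18] and Adil et al. [1] use $\mathcal O(n\epsilon^{-7/4})$ and $\widetilde{\mathcal O}(n^2+n^{4/3}\epsilon^{-3/2})$ evaluations. Yue et al. [24] give $\widetilde{\mathcal O}(\mathrm{ED}_{1/2}\,\epsilon^{-7/4}+n\epsilon^{-3/2})$, where $\mathrm{ED}_\alpha=\sup_x\sum_i\sigma_i(\nabla^2f(x))^\alpha$. Akiyama [3] proves the dimension-free bound $\mathcal O(\mathrm{ED}_1\,\epsilon^{-2})$; see also [19]. When values can only be compared, the best general bounds known to us are $\mathcal O(n\epsilon^{-2})$ [4] and $\widetilde{\mathcal O}(n^2\epsilon^{-3/2})$ [22].

Thus each evaluation bound above that is better than $\epsilon^{-2}$ is at least linear in $n$, and the comparison bounds lag behind the evaluation bounds. This paper addresses both gaps with one algorithm.

Let $L$ be a Lipschitz constant of $\nabla^2f$. We call $y$ **$\epsilon$-stationary** if $\|\nabla f(y)\|\le\epsilon$ and $\nabla^2f(y)\succeq-\sqrt{L\epsilon}\,I$. Put $\rho_i(x)=\sigma_i(\nabla^2f(x))/\sqrt{L\epsilon}$ and
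$$T_\epsilon=1+\frac{\sqrt L\,(f(x_0)-f_{low})}{\epsilon^{3/2}},\qquad W_\epsilon=1+\sup_x\sum_{i=1}^n\min\left\{i^{1/3},\sqrt{\rho_i(x)},\rho_i(x)\right\}.$$
Define $V_\epsilon$ like $W_\epsilon$, but without the entry $i^{1/3}$. Our main result (Theorem 5) is that an $\epsilon$-stationary point is generated after an expected number of comparisons of at most
$$\widetilde{\mathcal O}\left(\min\left\{W_\epsilon T_\epsilon+W_\epsilon^{3/2},\ V_\epsilon T_\epsilon\right\}\right).\tag{1}$$
A comparison costs at most two evaluations. So, up to logarithms, (1) recovers each evaluation rate above from a weaker oracle. Under fast spectral decay it goes below $\epsilon^{-7/4}$ with no polynomial dependence on $n$ (Corollary 1).

The algorithm is not QARSTA itself, and the setting differs from [12] in two ways. We bound the true Hessian instead of the model Hessians, although this bound is needed only inside logarithms. Also, as in [22], the guarantee concerns the list of generated points, and the stationary point need not be an accepted iterate.

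Several ingredients are borrowed. The difference formulas are those of [12], and normalized Hessians were estimated from comparisons in [22]. Reusing an old Hessian is due to [15], and the resulting exponent $1/3$ to [1]. We also use shifted inverse iteration as in [2], Nyström and multilevel preconditioning [14, 16], and the fractional memory of Yarotsky [23]. Measuring the cost of a quadratic by the square roots of its eigenvalues was proposed in [24]. The main new steps are a model error bound for very long random steps (Theorem 2), and a way to precondition a fresh subspace with a model stored in a different subspace, when comparisons determine both models only up to scale and a rank-one term (Theorem 3).

The rest of this section fixes notation. Section 2 describes the algorithm and studies its models, subspaces and linear systems. Section 3 contains the convergence analysis, and Section 4 concludes.

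### 1.1 Notation and background definitions

A **comparison** takes two points $y,y'$ and reports whether $f(y)\le f(y')$. Arithmetic is exact and is not counted. We write $\|\cdot\|$, $\|\cdot\|_F$ and $\|\cdot\|_*$ for the Euclidean or spectral, Frobenius and nuclear norms, and $\sigma_1\ge\sigma_2\ge\cdots$ for singular values. The letter $\xi$ denotes a standard Gaussian vector. Except in Corollary 1, $C$ and the constants in $\mathcal O(\cdot)$ in Sections 2 and 3 are absolute.

For an integer $\theta\ge1$, let $\psi(s)=\min\{\theta,\sqrt s,s\}$ and
$$\Psi(X)=\sum_i\psi(\sigma_i(X)),\qquad \operatorname{ed}(X)=\sum_i\min\{1,\sigma_i(X)\}.$$
Comparing term by term gives
$$\operatorname{ed}(X)\le\Psi(X),\qquad \operatorname{ed}(X/\theta^2)\le\Psi(X)/\theta,\qquad \Psi(cX)\le c\,\Psi(X)\quad(c\ge1).\tag{2}$$

We use four known facts.

**(F1)** Both $\Psi$ and $\operatorname{ed}$ are subadditive, because each sums a nonnegative concave function vanishing at zero over the singular values (Rotfel'd's theorem [5, Theorem IV.2.14]).

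**(F2)** For a $\mathcal C^1$ vector-valued map $h$, we have $\mathbb E\|h(\xi)-\mathbb Eh(\xi)\|^2\le\mathbb E\|\nabla h(\xi)\|_F^2$. For a real $1$-Lipschitz $h$, we have $\mathbb P[h(\xi)>\mathbb Eh(\xi)+u]\le e^{-u^2/2}$ [6].

**(F3)** Let $N$ be a $\mathcal C^1$ map into the symmetric $n\times n$ matrices with $\sum_i(\partial_iN)^2\preceq\sigma^2I$ everywhere. Then $\mathbb E\|N(\xi)-\mathbb EN(\xi)\|^2\le C\sigma^2\ln(2n)$. Indeed, the Maurey–Pisier inequality [20, Theorem 2.2] bounds the left side by $\frac{\pi^2}4\mathbb E\|\sum_i\xi_i'\partial_iN(\xi)\|^2$, where $\xi'$ is an independent copy of $\xi$. Given $\xi$, this Gaussian series has norm above $u$ with probability at most $2ne^{-u^2/(2\sigma^2)}$ [21, Theorem 4.1].

**(F4)** Let $G\in\mathbb R^{l\times m}$ be standard Gaussian. If $l\le m$, its singular values lie within $\sqrt l+u$ of $\sqrt m$ with probability at least $1-2e^{-u^2/2}$ [13]. For any $l$ and any fixed $X$, we have $\|XG\|\le\|X\|_F+\|X\|(\sqrt m+u)$ with probability at least $1-e^{-u^2/2}$ ([17, Proposition 10.1] and (F2)).

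## 2 Comparison-based random subspace trust-region algorithm

This section first constructs the models and states the algorithm. It then studies model accuracy, subspace quality and the linear solver. We make the following assumptions throughout.

**Assumption 1.** $\nabla^2f$ is Lipschitz continuous with constant $L>0$.

**Assumption 2.** $f$ is bounded below by $f_{low}$.

**Assumption 3.** $\|\nabla^2f(x)\|\le\kappa_H$ for all $x$.

The parameters are a radius $\Delta>0$ and integers $\Lambda\ge\Lambda_0$, $\theta\ge1$ and $q\ge\Lambda^2$. Here $\Lambda_0$ is a sufficiently large absolute constant, and we freely use inequalities that hold for all large $\Lambda$. Each iteration draws $p=\theta q$ directions. We allow $p>n$.

**Definition 1.** The parameters are *admissible* for $\epsilon$ if
$$\Delta\le\Lambda^{-5}\sqrt{\frac\epsilon L},\qquad\max\left\{n,\ p,\ \frac{\kappa_H}{L\Delta},\ \frac{f(x_0)-f_{low}}{L\Delta^3}\right\}\le e^\Lambda,\qquad\sup_x\Psi\left(\frac{\nabla^2f(x)}{L\Delta}\right)\le\frac p{64}.$$

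The algorithm is applied to $y\mapsto f(\Delta y)/(L\Delta^3)$. Comparisons of this function do not require knowledge of $L$. Until Theorem 4, we assume admissible parameters and work in these units, so that
$$L=\Delta=1,\qquad\epsilon\ge\Lambda^{10},\qquad\max\{n,p,\kappa_H,f(x_0)-f_{low}\}\le e^\Lambda,\qquad\Psi(\nabla^2f(x))\le p/64.\tag{3}$$
An event holds *with high probability* (w.h.p.) if it fails with probability at most $e^{-10\Lambda}$, conditionally on all earlier draws.

### 2.1 Model construction

We assign a value to each nearby point by locating its level set on a fixed line, as in the classical construction of a utility function from a preference order. This needs a line on which $f$ has nonzero slope, which a small perturbation provides.

**Lemma 1.** *Suppose $f(x_k)\le f(x_0)$ and $x_k$ is not $\epsilon$-stationary. Let $x=x_k+e^{-14\Lambda}\xi$ and $w=\xi'/\|\xi'\|$, with $\xi,\xi'$ independent, and let $g=\nabla f(x)$. Then w.h.p.*
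$$\|x-x_k\|\le1,\qquad f(x)\le f(x_k)+1,\qquad e^{-38\Lambda}\le|g^\top w|\le\|g\|\le2e^\Lambda.\tag{4}$$

*Proof.* By (F2), $\|\xi\|,\|\xi'\|\le e^\Lambda$ except with probability at most $e^{-11\Lambda}$. Also $\|\nabla f(x_k)\|^2\le2\kappa_H(f(x_k)-f_{low})\le2e^{2\Lambda}$. Since $\|x-x_k\|\le e^{-13\Lambda}$, all the upper bounds follow.

If $\|\nabla f(x_k)\|>1$, then $\|g\|\ge1/2$. Otherwise $\nabla^2f(x_k)$ has a unit eigenvector $v$ with eigenvalue $\beta<-1$, and
$$\left|v^\top g-v^\top\nabla f(x_k)-e^{-14\Lambda}\beta\,v^\top\xi\right|\le\tfrac12e^{-26\Lambda}.$$
The density of $v^\top\xi$ is below $1/2$. Hence $\|g\|\ge e^{-25\Lambda}-\frac12e^{-26\Lambda}\ge e^{-26\Lambda}$ except with probability $e^{-11\Lambda}$. Likewise $|g^\top\xi'|\ge e^{-11\Lambda}\|g\|$ except with probability $e^{-11\Lambda}$. ∎

We call $x$ the *base point*, and write $H=\nabla^2f(x)$ and $\gamma=|g^\top w|$.

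**Theorem 1.** *Suppose (4) holds. There is a number $t\in[0,e^{\mathcal O(\Lambda)}]$, determined by $f$, $x$ and $w$, such that*
$$\widetilde H=H+t\,gg^\top$$
*has the following property. For any unit vectors $u,v$ and any $\delta\in(0,1)$, the numbers $u^\top g/\gamma$ and $u^\top\widetilde Hv/\gamma$ can be computed to accuracy $\delta$ with $\mathcal O(\Lambda+\ln(1/\delta))$ comparisons.*

*Proof.* Let $\varphi(\tau)=f(x+\tau w)$ for $|\tau|\le e^{-40\Lambda}$. On this interval $|\varphi'(\tau)-\varphi'(0)|\le e^{-39\Lambda}\le\gamma/2$. After one comparison and a possible change of the sign of $w$, we have $\varphi'(0)=\gamma$ and $\varphi'\ge\gamma/2$.

If $\|y-x\|\le e^{-81\Lambda}$, then $|f(y)-f(x)|\le e^{-79\Lambda}$, so $f(y)$ is in the range of $\varphi$. Thus $\widetilde f=\varphi^{-1}\circ f$ is defined on this ball. Each comparison of $f(y)$ with $\varphi(\tau)$ performs one bisection step for $\widetilde f(y)$. By the chain rule, $\nabla^2\widetilde f$ is $e^{\mathcal O(\Lambda)}$-Lipschitz on the ball, and
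$$\widetilde f(x)=0,\qquad\nabla\widetilde f(x)=\frac g\gamma,\qquad\nabla^2\widetilde f(x)=\frac H\gamma-\frac{w^\top Hw}{\gamma^3}\,gg^\top.$$
The quadratic interpolation model of [12] for $\widetilde f$, on the directions $hu$ and $hv$, has the coefficients
$$\frac{4\widetilde f(x+hu)-\widetilde f(x+2hu)}{2h},\qquad\frac{\widetilde f(x+hu+hv)-\widetilde f(x+hu)-\widetilde f(x+hv)}{h^2}.$$
By Taylor's theorem, they are within $e^{\mathcal O(\Lambda)}h$ of $u^\top\nabla\widetilde f(x)$ and $u^\top\nabla^2\widetilde f(x)v$. Take $h=\delta e^{-C\Lambda}$ and bisect each value to accuracy $h^3$.

Finally, let $t=(e^{39\Lambda}\gamma-w^\top Hw)/\gamma^2$. By (3) and (4), $0\le t\le e^{\mathcal O(\Lambda)}$. Since
$$\widetilde H/\gamma=\nabla^2\widetilde f(x)+e^{39\Lambda}\nabla\widetilde f(x)\nabla\widetilde f(x)^\top,$$
the claim follows when $C$ is large enough. ∎

The algorithm never learns $\gamma$ or $t$. Given a direction matrix $D\in\mathbb R^{n\times p}$, define
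$$b=D^\top g,\qquad A=D^\top HD,\qquad\widetilde A=D^\top\widetilde HD=A+t\,bb^\top,\qquad\widehat m(\widehat s)=b^\top\widehat s+\tfrac12\widehat s^\top A\widehat s.$$
The trust region is $\{x+D\widehat s:\|\widehat s\|\le1\}$.

### 2.2 Complete algorithm

Every $\theta^2$ iterations, the current pair $(x,w)$ becomes the *reference pair*. Its quantities are written $g',H',\widetilde H',\gamma'$. Theorem 1 can still be applied at the reference pair in later iterations.

**Algorithm 1 (main algorithm).** For $k=0,1,\dots$:

1. Draw $x$ and $w$ as in Lemma 1.
2. If $\theta^2$ divides $k$, make $(x,w)$ the reference pair, draw $U\in\mathbb R^{n\times q}$ with independent $\mathcal N(0,1/q)$ entries, and store a symmetric approximation of $U^\top\widetilde H'U/\gamma'$ with entrywise error at most $e^{-3\Lambda}$.
3. Draw $D\in\mathbb R^{n\times p}$ with independent $\mathcal N(0,1/p)$ entries.
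4. For all integers $i,j$ with $|i|,|j|\le70\Lambda$, run Algorithm 2 with $\lambda=2^i\gamma$ and $\lambda'=2^j\gamma'$.
5. Let $x_{k+1}$ be a point of lowest value among $x_k$ and the trial points.

Only the known ratios $\lambda/\gamma$ and $\lambda'/\gamma'$ enter the computations. The routine $\mathrm{Solve}(v)$, constructed in Subsection 2.5, approximates $M^{-1}v$, where
$$M=I+\widetilde A/\lambda.$$

**Algorithm 2 (trial point algorithm).**

1. Draw $\xi\in\mathbb R^p$, apply Solve $\Lambda^2$ times in succession, and normalize the result to a unit vector $u$. Output $x\pm Du$.
2. Compute $-b/\gamma$ to accuracy $e^{-\Lambda^3}$, apply Solve, and normalize the result to a unit vector $u$. Output $x+Du$.
3. With $u$ from Step 2, repeat the following $\Lambda^2$ times.
   - Draw $\xi\in\mathbb R^n$ and set $[\tau_-,\tau_+]=[0,1]$.
   - Perform $5\Lambda$ bisection steps. At the midpoint $\tau$, let $y=x+\tau Du$. Set $\tau_+=\tau$ if $f(y+e^{-3\Lambda}\xi)\le f(y)$, and $\tau_-=\tau$ otherwise.
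   - Output $x+\tau_-Du$.

All loops, including those inside Solve, have prescribed lengths. A step that meets an undefined operation is skipped. Hence the bounds on the cost of an iteration hold for all $i,j$ and all random outcomes, and every trial point lies in the trust region.

### 2.3 Model accuracy

A step $D\widehat s$ can have length about $\sqrt{n/p}$, so Taylor's theorem gives errors that are polynomial in $n$. The next theorem shows that the true errors are only logarithmic. The Poincaré inequality was used for first-order remainders in a similar spirit in [3].

**Theorem 2.** *Fix $x$, and draw $D$ as in Algorithm 1. Then w.h.p. $\|D\|\le e^\Lambda$ and, for all $\|\widehat s\|\le1$,*
$$\begin{aligned}|f(x+D\widehat s)-f(x)-\widehat m(\widehat s)|&\le\Lambda^3,\\ \|\nabla f(x+D\widehat s)-g-HD\widehat s\|&\le\Lambda^2,\\ \|\nabla^2f(x+D\widehat s)-H\|&\le\Lambda.\end{aligned}$$

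*Proof.* Write $H(y)=\nabla^2f(y)$ and $P_sh(y)=\mathbb Eh(y+\sqrt s\,\xi)$. For $\mathcal C^2$ functions whose derivatives grow polynomially,
$$P_sh-h=\frac12\int_0^sP_u(\operatorname{tr}\nabla^2h)\,du.\tag{5}$$
By (F1), (2) and (3), any difference $E=H(y)-H(y')$ has $\operatorname{ed}(E)\le2p$. Therefore
$$\|E\|_*\le2p\max\{1,\|E\|\},\qquad\|E\|_F^2\le2p\max\{1,\|E\|\}^2.\tag{6}$$

*Step 1: a fixed direction.* Let $v$ be a unit vector. The map $y\mapsto\nabla f(y+v)-\nabla f(y)$ is within $1/2$ of $H(y)v$. By (6), its Jacobian has squared Frobenius norm at most $2p$. So (F2) gives
$$\mathbb E\left\|H(y+\xi/\sqrt p)v-P_{1/p}H(y)v\right\|^2\le(\sqrt2+1/2)^2\le4.\tag{7}$$
The function $h(y)=f(y+v)+f(y-v)-2f(y)$ is within $1/3$ of $v^\top H(y)v$, and $|\operatorname{tr}\nabla^2h|\le4p$ by (6). Applying (5) and taking the supremum over $v$, we get
$$\|P_sH(y)-H(y)\|\le5\qquad\text{for all }y\text{ and all }s\le2/p.\tag{8}$$

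*Step 2: the Hessian.* Gaussian integration by parts gives $\partial_iP_{1/p}H(y)=\sqrt p\,\mathbb E[\xi_iH(y+\xi/\sqrt p)]$. By Bessel's inequality and (7), $\sum_i\|\partial_iP_{1/p}H(y)v\|^2\le4p$ for every unit $v$. Hence, for $s\le1/p$, (F3) applies to $N(\xi)=P_{1/p}H(x+\sqrt s\,\xi)$ with $\sigma=2$. Its mean is $P_{s+1/p}H(x)$. Using (8) twice,
$$\mathbb E\|H(x+\sqrt s\,\xi)-H(x)\|^2\le C\Lambda\qquad(s\le1/p).\tag{9}$$

*Step 3: the gradient and the value.* Let $R(y)=f(x+y)-f(x)-g^\top y-\frac12y^\top H(x)y$, and let $s\le1/p$. For $\|y\|\le1$, (5), (6), (9) and the Lipschitz property give
$$|P_sR(y)|\le\frac16+p\int_0^s\mathbb E\left[2+\|\nabla^2R(\sqrt u\,\xi)\|\right]du\le C\sqrt\Lambda.$$
The Hessian of $P_sR$ is $1$-Lipschitz, so central differences with unit step give $\|\nabla P_sR(0)\|\le C\sqrt\Lambda$. This bounds the means of $R(\sqrt s\,\xi)$ and $\nabla R(\sqrt s\,\xi)$.

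By (F2), (6) and (9), the variance of $\nabla R(\sqrt s\,\xi)$ is at most $s\,\mathbb E\|\nabla^2R(\sqrt s\,\xi)\|_F^2\le C\Lambda$. Then the variance of $R(\sqrt s\,\xi)$ is at most $s\,\mathbb E\|\nabla R(\sqrt s\,\xi)\|^2\le C\Lambda$. Consequently
$$\Phi(y)=\max\left\{|R(y)|^{1/3},\ \|\nabla R(y)\|^{1/2},\ \|\nabla^2R(y)\|\right\}$$
satisfies $\mathbb E\Phi(\sqrt s\,\xi)\le C\sqrt\Lambda$.

*Step 4: uniformity.* The function $\Phi$ is $1$-Lipschitz. Indeed, if $\Phi(y)=a$ and $\|y'-y\|=r$, then Taylor's theorem gives
$$\|\nabla^2R(y')\|\le a+r,\qquad\|\nabla R(y')\|\le a^2+ar+\tfrac12r^2,\qquad|R(y')|\le a^3+a^2r+\tfrac12ar^2+\tfrac16r^3,$$
so $\Phi(y')\le a+r$.

For fixed $\widehat s$ in the unit ball, $D\widehat s$ is distributed as $\sqrt s\,\xi$ with $s\le1/p$. By (F2), $\Phi(D\widehat s)\le(C+6)\sqrt\Lambda$ except with probability $e^{-18p\Lambda}$. Take a union bound over an $e^{-\Lambda}$-net of the ball with at most $e^{2p\Lambda}$ points. By (F4), $\|D\|\le e^\Lambda$ except with probability $e^{-11\Lambda}$. Thus w.h.p. $\Phi(D\widehat s)\le(C+6)\sqrt\Lambda+1\le\Lambda$ on the whole ball. ∎

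### 2.4 Subspace quality

The well-aligned matrices of [7, 12] capture part of the gradient. We need a version that also captures the large Hessian eigenvalues. For a symmetric matrix $X$, write $X=X_{\rm b}+X_{\rm s}$, where $X_{\rm b}$ contains the eigenvalues of modulus above one and $X_{\rm s}$ contains the others.

**Definition 2.** Let $\mathcal E=\operatorname{range}(X_{\rm b})+\operatorname{span}(g)$. A matrix $G\in\mathbb R^{n\times m}$ is *well aligned* for $(X,g)$ if
$$\tfrac12\|y\|\le\|G^\top y\|\le\tfrac32\|y\|\quad\text{for all }y\in\mathcal E,\qquad\text{and}\qquad\left\||X_{\rm s}|^{1/2}G\right\|\le3.$$
When $g=0$, we say that $G$ is well aligned for $X$.

**Lemma 2.** *If $m\ge16(\operatorname{ed}(X)+1)$, then a matrix with independent $\mathcal N(0,1/m)$ entries is well aligned for $(X,g)$ with probability at least $1-3e^{-m/32}$. If $G$ and $G'$ are well aligned for $(X,g)$ and $\nu\ge0$, then the following hold.*

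*(a) $\|g+XGz\|\le2\|G^\top(g+XGz)\|+21\|z\|$ for all $z$.*

*(b) If $G^\top XG\succeq-\nu I$, then $X\succeq-(4\nu+36)I$.*

*(c) If $X\succeq-\nu I$, then $[G\ G']^\top X[G\ G']\succeq-(5\nu+18)I$.*

*(d) For each $z$ there is $z'$ with $\|z'\|\le3\|z\|$ such that $y=Gz+G'z'$ satisfies $y^\top Xy\le144\|z\|^2$.*

*Proof.* We have $\dim\mathcal E\le m/16$ and $\||X_{\rm s}|^{1/2}\|_F^2\le m/16$. The first claim follows from (F4) with $u=\sqrt m/4$.

Let $\Pi$ be the orthogonal projector onto $\mathcal E$. Then $\|\Pi G\|\le3/2$, and each $y\in\mathcal E$ equals $\Pi Gz$ for some $z$ with $\|z\|\le2\|y\|$. Also $\|X_{\rm s}G\|\le3$ and $\|G^\top X_{\rm s}G\|\le9$.

For (a), the vector $y=g+X_{\rm b}Gz$ lies in $\mathcal E$, so $\|y\|\le2\|G^\top(g+XGz)\|+18\|z\|$. Add $\|X_{\rm s}Gz\|\le3\|z\|$.

For (b), let $v$ be a unit eigenvector of $X$ with eigenvalue $-\beta<-1$. Choose $z$ with $\Pi Gz=v$ and $\|z\|\le2$. Then $-4\nu\le z^\top G^\top XGz\le-\beta+36$.

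Part (c) follows from $X\succeq-\nu\Pi-|X_{\rm s}|$.

For (d), choose $z'$ with $\Pi G'z'=-\Pi Gz$ and $\|z'\|\le3\|z\|$. Then $y^\top Xy=y^\top X_{\rm s}y\le(3\|z\|+3\|z'\|)^2$. ∎

Let $S\in\mathbb R^{p\times q}$ consist of the first $q$ columns of $I_p$. The matrix $\overline D=\sqrt\theta\,DS$ has independent $\mathcal N(0,1/q)$ entries. We call an iteration **regular** if all of the following hold:

- (4) and the conclusions of Theorem 2 hold, and $\Psi(\widetilde A)\le p$;
- $D$ is well aligned for $(H,g)$ and for $\widetilde H/\theta^2$;
- $\overline D$ is well aligned for each of $H/\theta^2$, $\widetilde H/\theta^2$, $\widetilde H'/\theta^2$ and $(H-H')/(2\Lambda\theta^2)$;
- if $U$ is drawn in this iteration, then $\|U\|\le e^\Lambda$ and $U$ is well aligned for $\widetilde H'/\theta^2$.

**Lemma 3.** *Suppose iterations $0,\dots,k-1$ are regular and $x_k$ is not $\epsilon$-stationary. Then iteration $k$ is regular with conditional probability at least $1-Ce^{-10\Lambda}$. In that case,*
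$$\|H-H'\|\le2\Lambda\theta^2.\tag{10}$$

*Proof.* Apply Lemma 1 and Theorem 2. Each direction matrix is drawn after the matrices for which it must be well aligned have been determined. We have $\operatorname{ed}(H)\le p/64$. By (F1), (2) and (3), each other matrix in the list has $\operatorname{ed}\le q/32$. Since $q\ge\Lambda^2$, Lemma 2 shows that each alignment holds w.h.p. The bound on $\|U\|$ follows from (F4).

Let $\widetilde H=\sum_l\beta_lv_lv_l^\top$ be a spectral decomposition. By (F2), $\|D^\top v_l\|\le2$ for all $l$, except with probability $ne^{-p/2}$. Then (F1) gives
$$\Psi(\widetilde A)\le\sum_l\psi(4|\beta_l|)\le4\Psi(\widetilde H)\le4(p/64+\theta)\le p.$$

Finally, by (4) and Theorem 2, the Hessians at consecutive base points differ by at most $\Lambda+2$. The reference pair is fewer than $\theta^2$ iterations old, which gives (10). ∎

### 2.5 Subspace linear systems

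Forming $M$ would take about $p^2$ comparisons. We now show that a system with matrix $M$ can be solved with about $p$. We begin with two lemmas.

**Definition 3.** A linear map $P$ with $\|P\|\le e^{\mathcal O(\Lambda)}$ is *cheap* if, for any $v$ and $\delta\in(0,1)$, the vector $Pv$ can be computed to within $\delta\|v\|$ using $q(\Lambda+\ln(1/\delta))^{\mathcal O(1)}$ comparisons.

Sums and products of a bounded number of cheap maps are cheap. By Theorem 1, $G^\top\widetilde HG'/\lambda$ and $G^\top\widetilde H'G'/\lambda'$ are cheap whenever $G,G'$ are known matrices of norm $e^{\mathcal O(\Lambda)}$ and $G$ has $q$ columns.

**Lemma 4.** *Let $P$ and $F$ be cheap symmetric positive definite matrices whose inverses have norm $e^{\mathcal O(\Lambda)}$. Suppose all but at most two eigenvalues of $PF$ lie in $[1/22,22]$. Then $F^{-1}$ is cheap.*

*Proof.* The matrix $K=PF$ is similar, through $P^{1/2}$, to a symmetric positive definite matrix. Let
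$$\pi(s)=(1-s/22)^N\prod_\beta(1-s/\beta),$$
where $\beta$ runs over the exceptional eigenvalues. Then $\pi(0)=1$, the coefficients of $\pi$ are bounded by $2^Ne^{C\Lambda}$, and $\|\pi(K)\|\le e^{\mathcal O(\Lambda)}(1-22^{-2})^N$.

Given $v=v_0$, compute approximations $v_l$ of $K^lv$ for $l\le N+2$, taking each product to relative accuracy $\delta'$. Choose $c_1,\dots,c_{N+2}$, bounded in modulus by $2^Ne^{C\Lambda}$, to minimize $\|v+\sum_lc_lv_l\|$. Put $y=-\sum_lc_lv_{l-1}$. The coefficients of $\pi$ are a feasible choice, so
$$\|v-Ky\|\le\left(\|\pi(K)\|+e^{\mathcal O(N\Lambda)}\delta'\right)\|v\|.$$
With $N=\mathcal O(\Lambda+\ln(1/\delta))$ and $\ln(1/\delta')=\mathcal O(N\Lambda)$, this gives $\|y-K^{-1}v\|\le\delta\|v\|$. Hence $K^{-1}$ and $F^{-1}=K^{-1}P$ are cheap. ∎

The second lemma analyzes an iteration with fractional memory, an idea taken from [23]. Set
$$\Gamma=8\Lambda\theta,\qquad\eta=2-1/\Lambda,\qquad\alpha=(\Lambda^3\Gamma)^{-2},\qquad N=\Lambda^6\Gamma,$$
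and define $c_l$ by $\sum_{l\ge0}c_l\zeta^l=(1-\zeta)^{-\eta}$.

**Lemma 5.** *Let $B\in\mathbb R^{p\times p}$ be symmetric, with $\frac13I\preceq B\preceq\Gamma^2I$ and $\operatorname{tr}B^{1/2}\le\Gamma q$. Let $\Xi_l\in\mathbb R^{p\times q}$ have independent entries uniform on $\{\pm q^{-1/2}\}$. Given $z_0$ and $z^*$, let $r_l=B(z_l-z^*)$ and*
$$z_{j+1}=z_0-\alpha\sum_{l=0}^jc_{j-l}\left(\Xi_l\Xi_l^\top r_l+\varepsilon_l\right).\tag{11}$$
*Suppose $\varepsilon_l$ is determined by $\Xi_0,\dots,\Xi_l$ and $\|\varepsilon_l\|\le\delta(\|r_l\|+\varrho)$, where $\varrho\ge0$ and $\delta\le1/(16\Lambda)$. Then $\overline z=\frac1N\sum_{j<N}z_j$ satisfies*
$$\left(\mathbb E\|B(\overline z-z^*)\|^2\right)^{1/2}\le\tfrac12\|r_0\|+8\Lambda\delta\varrho.$$

*Proof.* The vectors $n_l=(\Xi_l\Xi_l^\top-I)r_l$ are martingale differences. For a unit vector $u$, expanding the fourth moment gives $\mathbb E(u^\top n_l)^2\le\frac2q\mathbb E\|r_l\|^2$.

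Let $u$ be a unit eigenvector of $B$ with eigenvalue $\beta$. Put $a=\alpha\beta\le\Lambda^{-6}$ and $\chi(\zeta)=(1-\zeta)^\eta+a\zeta$. Multiplying (11) by $u^\top B$ and taking generating functions gives
$$u^\top r_j=\phi_j\,u^\top r_0-\sum_{l<j}\omega_{j-l}\,u^\top(n_l+\varepsilon_l),\tag{12}$$
where $\sum_j\phi_j\zeta^j=(1-\zeta)^{\eta-1}/\chi(\zeta)$ and $\sum_j\omega_j\zeta^j=a\zeta/\chi(\zeta)$.

For $|\zeta|\le1$, the argument of $(1-\zeta)^\eta$ has modulus at most $\eta\pi/2$. Hence
$$|(1-\zeta)^\eta+a|\ge\cos(\eta\pi/4)\left(|1-\zeta|^\eta+a\right)\ge\frac{|1-\zeta|^\eta+a}{2\Lambda}.$$
Young's inequality gives $a|1-\zeta|\le a^{1/\eta}(|1-\zeta|^\eta+a)$, and $a^{1/\eta}\le\sqrt a\le\Lambda^{-3}$. Therefore
$$|\chi(\zeta)|\ge\frac{|1-\zeta|^\eta+a}{4\Lambda}\qquad(|\zeta|\le1).$$
Both generating functions are thus analytic in the disc and continuous on its closure. Moreover, convolution with $(\omega_j)$ has norm at most $4\Lambda$ on $\ell^2$. Parseval's identity gives
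$$\sum_j\omega_j^2\le C\Lambda^2\int_0^\infty\frac{a^2\,d\tau}{(\tau^\eta+a)^2}\le C\Lambda^2a^{1/\eta}\le C\Lambda^2\sqrt{\alpha\beta},$$
$$\sum_j\phi_j^2\le C\Lambda^2\int_0^\infty\frac{\tau^{2\eta-2}\,d\tau}{(\tau^\eta+a)^2}\le C\Lambda^2a^{-1/\eta}\le C\Lambda^2(\Lambda^3\Gamma)^{1+1/\Lambda}\le\frac{CN}\Lambda.$$
The last line uses $\beta\ge1/3$, $2/\eta\le1+1/\Lambda$ and $\Lambda^3\Gamma\le e^{2\Lambda}$.

Let $\mathcal S=\sum_{j<N}\mathbb E\|r_j\|^2$, which is finite. Summed over $j<N$ and over an eigenbasis, the martingale terms in (12) have second moment at most
$$C\Lambda^2\sqrt\alpha\,\operatorname{tr}(B^{1/2})\,\mathcal S/q\le C\mathcal S/\Lambda\le\mathcal S/16.$$
Minkowski's inequality applied to (12) now gives
$$\sqrt{\mathcal S}\le\tfrac14\sqrt N\|r_0\|+\tfrac14\sqrt{\mathcal S}+4\Lambda\delta\left(\sqrt{\mathcal S}+\sqrt N\varrho\right).$$
So $\sqrt{\mathcal S/N}\le\frac12\|r_0\|+8\Lambda\delta\varrho$. The claim follows by convexity. ∎

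**Theorem 3.** *There is a routine Solve that uses $p\Lambda^{\mathcal O(1)}$ comparisons and has the following property. Suppose iterations $0,\dots,k$ are regular and*
$$1\le\lambda\le\lambda'\le2\lambda,\qquad A\succeq-4\lambda I,\qquad\widetilde A\succeq-\tfrac12\lambda I.\tag{13}$$
*Then, for any given $v$, w.h.p. $\|\mathrm{Solve}(v)-M^{-1}v\|\le e^{-\Lambda^3}\|v\|$.*

*Proof.* By Lemma 2(b) and (10), we have $H\succeq-52\lambda I$ and $\widetilde H'\succeq H'\succeq-3\Lambda\lambda\theta^2I$.

*Step 1: from the stored directions to the new ones.* Define
$$J=\begin{bmatrix}J_{11}&J_{12}\\J_{21}&J_{22}\end{bmatrix}=I+\frac{[U\ \overline D]^\top\widetilde H'[U\ \overline D]+E}{\Lambda^2\lambda'\theta^2}.$$
Here $E$ is $\gamma'$ times the error of the stored matrix, placed in the first diagonal block, so $\|E\|\le1$. Thus $J_{11}$ is known exactly, and $J_{12}$ and $J_{21}$ are cheap. Lemma 2(c), with $X=\widetilde H'/\theta^2$, gives $J\succeq\frac12I$.

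Let $\Sigma_1=J_{11}-J_{12}J_{22}^{-1}J_{21}$ and $\Sigma_2=J_{22}-J_{21}J_{11}^{-1}J_{12}$. The quadratic form of each is obtained by minimizing that of $J$ over the other block. So Lemma 2(d) gives
$$\tfrac12I\preceq\Sigma_1,\Sigma_2\preceq11I.$$
Put $Z=J_{11}^{-1}J_{12}$ and $Y=J_{11}^{-1}+ZZ^\top$, which are cheap, as is $Z^\top$. The block inverse formula $\Sigma_1^{-1}=J_{11}^{-1}+Z\Sigma_2^{-1}Z^\top$ shows that $\frac1{22}I\preceq Y\preceq22I$. By Lemma 4, $Y^{-1}$ is cheap.

Let $Q=I+Z^\top J_{11}Z$. Woodbury's formula gives $Q^{-1}=I-Z^\top Y^{-1}Z$, which is cheap. Since $J_{22}=\Sigma_2+Z^\top J_{11}Z$,
$$\tfrac12Q\preceq J_{22}\preceq11Q.\tag{14}$$

*Step 2: from the reference point to the current one.* Define
$$F=I+\frac{\overline D^\top\widetilde H\overline D}{\Lambda^2\lambda\theta^2}.$$
For a unit vector $y$, let
$$a=\frac{y^\top\overline D^\top H\overline Dy}{\Lambda^2\lambda\theta^2},\qquad a'=\frac{y^\top\overline D^\top H'\overline Dy}{\Lambda^2\lambda'\theta^2}.$$
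Lemma 2(c), with $X=H/\theta^2$, gives $a\ge-1/4$. By (10), the matrix $(H-H')/(2\Lambda\theta^2)$ has norm at most one. Its alignment condition gives $|a'-(\lambda/\lambda')a|\le18/\Lambda\le1/4$. It follows that
$$\tfrac12(1+a)\le1+a'\le2(1+a).$$
Now $y^\top Fy\ge1+a\ge3/4$, and $y^\top Fy=1+a$ if $y\perp\overline D^\top g$. Similarly $y^\top J_{22}y\ge1+a'$, with equality if $y\perp\overline D^\top g'$. Together with (14), this gives
$$y^\top Fy\le22\,y^\top Qy\quad\text{if }y\perp\overline D^\top g,\qquad y^\top Qy\le4\,y^\top Fy\quad\text{if }y\perp\overline D^\top g'.$$
By the Courant–Fischer theorem, at most two eigenvalues of $Q^{-1}F$ lie outside $[1/4,22]$. By Lemma 4, $F^{-1}$ is cheap.

*Step 3: removing the large eigenvalues.* We have $M\succeq\frac12I$ and $\Lambda^2\theta F=S^\top MS+(\Lambda^2\theta-1)I$. Define
$$B=M-\frac{MSF^{-1}S^\top M}{\Lambda^2\theta}=\left(M^{-1}+\frac{SS^\top}{\Lambda^2\theta-1}\right)^{-1}.$$
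Then $\frac13I\preceq B\preceq M$, and
$$z^\top Bz=\min_y\left\{(z+Sy)^\top M(z+Sy)+(\Lambda^2\theta-1)\|y\|^2\right\}.$$
For a unit vector $z$, take $z'$ from Lemma 2(d) with $G=D$, $G'=\overline D$ and $X=\widetilde H/\theta^2$. The choice $y=\sqrt\theta\,z'$ gives
$$z^\top Bz\le16\theta+144\theta^2+9\Lambda^2\theta^2\le(4\Lambda\theta)^2.$$
Since also $B\preceq M$ and $\lambda\ge1$,
$$\operatorname{tr}B^{1/2}\le\sum_l\min\left\{4\Lambda\theta,\sqrt{1+\sigma_l(\widetilde A)}\right\}\le4\Lambda\left(p+\Psi(\widetilde A)\right)\le\Gamma q.$$
So $B$ satisfies the hypotheses of Lemma 5.

*Step 4: the iteration.* Let $z^*=M^{-1}v$. Then
$$B(z-z^*)=M\left(z-\frac{SF^{-1}S^\top(Mz-v)}{\Lambda^2\theta}\right)-v.$$
The maps $S^\top M$, $F^{-1}$ and $\Xi_l^\top M$ are cheap. Hence $(z,v)\mapsto\Xi_l\Xi_l^\top B(z-z^*)$ is cheap. Also $\|z\|+\|v\|\le3(\|B(z-z^*)\|+\|v\|)$. We can therefore carry out (11) with $\varrho=\|v\|$ and $\delta=e^{-\Lambda^4}$, using $q\Lambda^{\mathcal O(1)}$ comparisons per step.

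Solve performs $\Lambda^4$ runs of Lemma 5. The first starts at zero, and each later run starts at the previous average. The total cost is $\Lambda^4Nq\Lambda^{\mathcal O(1)}=p\Lambda^{\mathcal O(1)}$. The output $z$ satisfies
$$\left(\mathbb E\|z-z^*\|^2\right)^{1/2}\le3\left(2^{1-\Lambda^4}\Gamma^2+16\Lambda e^{-\Lambda^4}\right)\|v\|.$$
Markov's inequality completes the proof. ∎

## 3 Convergence analysis

We first show that a regular iteration either decreases $f$ by a fixed amount or produces a stationary point. The unknown scale $\gamma$ is handled by the search over $i$ and $j$. The unknown term $t\,bb^\top$ does not change the line spanned by the Newton step, and the bisection finds the right point on that line.

**Lemma 6.** *Suppose iterations $0,\dots,k$ are regular. Except with conditional probability at most $C\Lambda^2e^{-10\Lambda}$, either $f(x_{k+1})\le f(x_k)-1$, or some trial point of iteration $k$ is $\epsilon$-stationary.*

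*Proof.* By (4) and Theorem 2, the decrease holds if some trial point $x+Du$ satisfies
$$\widehat m(u)\le-\Lambda^4/64.\tag{15}$$
Let $\nu=\max\{\Lambda^4,-\lambda_{\min}(A)\}\le e^{3\Lambda}$. Let $\overline\lambda$ be the number of the form $2^i\gamma$ in $[2\nu,4\nu)$. By (4), Algorithm 1 tries both $\lambda=\overline\lambda$ and $\lambda=\overline\lambda/8$, each with a value $\lambda'\in[\lambda,2\lambda)$. We consider only these two calls.

**Case I:** Suppose $\lambda_{\min}(\widetilde A)<-\overline\lambda/16$, and take $\lambda=\overline\lambda$. Since $\widetilde A\succeq A\succeq-\nu I$, (13) holds. Assume that all $m=\Lambda^2$ solves in Step 1 of Algorithm 2 are accurate. As $\|M^{-1}\|\le2$, their final output $y$ satisfies
$$\|y-M^{-m}\xi\|\le3^me^{-\Lambda^3}\|\xi\|\le\|\xi\|.$$
The smallest eigenvalue of $M$ is below $15/16$. W.h.p. the component of $\xi$ along a corresponding eigenvector has modulus at least $e^{-12\Lambda}\|\xi\|$. Hence
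$$\|y\|\ge\left((16/15)^me^{-12\Lambda}-1\right)\|\xi\|.$$
The part of $y$ belonging to eigenvalues of $M$ above $31/32$ has norm at most $2(32/31)^m\|\xi\|$. So the corresponding part of $u=y/\|y\|$ has norm at most $e^{\mathcal O(\Lambda)}(30/31)^{\Lambda^2}$. On the other eigenvectors, $\widetilde A$ is at most $-\lambda/32$. Since $\|\widetilde A\|\le e^{\mathcal O(\Lambda)}$, we obtain
$$u^\top Au\le u^\top\widetilde Au\le-\lambda/64.$$
Therefore one of $\pm u$ satisfies (15).

In the remaining cases $\widetilde A\succeq-(\overline\lambda/16)I$, and we take $\lambda=\overline\lambda/8\in[\nu/4,\nu/2)$. Again (13) holds. Let $u^*=-M^{-1}b/\|M^{-1}b\|$. Alignment and (4) give $\frac12\le\|b/\gamma\|\le e^{\mathcal O(\Lambda)}$, and $\|M\|\le e^{\mathcal O(\Lambda)}$. So w.h.p. the vector $u$ in Step 2 of Algorithm 2 satisfies $\|u-u^*\|\le e^{-\Lambda^2}$. We have $b^\top u^*<0$, and $A=\widetilde A-t\,bb^\top$ gives
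$$(A+\lambda I)u^*=-\beta b,\qquad\text{where}\quad\beta=\frac{\lambda\left(1-t\,b^\top(\widetilde A+\lambda I)^{-1}b\right)}{\|M^{-1}b\|}.\tag{16}$$

**Case II:** Suppose $\beta\le2$. Then
$$\widehat m(u^*)=(1-\beta/2)\,b^\top u^*-\lambda/2\le-\Lambda^4/8,$$
so $u$ satisfies (15).

**Case III:** Suppose $\beta>2$. Then $t\,b^\top(\widetilde A+\lambda I)^{-1}b<1$, so $A+\lambda I\succ0$. Since $\lambda<\nu$, this forces $\nu=\Lambda^4$ and $\lambda<\Lambda^4/2$.

Let $y_\tau=x+\tau Du$ for $\tau\in[0,1]$. By Lemma 2(b) and Theorem 2,
$$\nabla^2f(y_\tau)\succeq-(4\lambda+36+\Lambda)I\succeq-\Lambda^5I.$$
Lemma 2(a), with $z=u^*/\beta$, and (16) give $\|\beta g+HDu^*\|\le2\lambda+21$. In particular $\beta\|g\|\le e^{3\Lambda}$. By Theorem 2,
$$\nabla f(y_\tau)=(1-\beta\tau)g+\varepsilon(\tau),\qquad\|\varepsilon(\tau)\|\le2\Lambda^4.\tag{17}$$

The $\Lambda^2$ vectors $\xi$ in Step 3 are independent of $g$ and $\varepsilon(\cdot)$. By Gaussian tail bounds and a union bound, the following hold together w.h.p. Every $\xi$ satisfies $\|\xi\|\le e^\Lambda$ and $|\xi^\top\varepsilon(\tau)|\le12\Lambda^{9/2}$ at all multiples $\tau\in[0,1]$ of $2^{-5\Lambda}$. At least one $\xi$ satisfies $\xi^\top g\ge\|g\|$.

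Fix such a $\xi$, and let $\Omega=12\Lambda^{9/2}+1$. At each midpoint $\tau$, with $h=e^{-3\Lambda}$,
$$\left|\frac{f(y_\tau+h\xi)-f(y_\tau)}h-(1-\beta\tau)\,\xi^\top g\right|\le\Omega.$$
The inequalities $(1-\beta\tau_-)\xi^\top g\ge-\Omega$ and $(1-\beta\tau_+)\xi^\top g\le\Omega$ hold initially, and each bisection step preserves them. Because $\xi^\top g\ge\|g\|$, they also hold with $\|g\|$ in place of $\xi^\top g$.

At the end, $\beta\|g\|(\tau_+-\tau_-)\le e^{3\Lambda}2^{-5\Lambda}\le1$. Hence $|1-\beta\tau_-|\,\|g\|\le\Omega+1$, and (17) gives $\|\nabla f(y_{\tau_-})\|\le\Lambda^5$. By (3), the trial point $y_{\tau_-}$ is $\epsilon$-stationary. ∎

We now return to the original units. Let $K_\epsilon$ be the least $K\ge0$ such that $x_0$, or a trial point of the first $K$ iterations, is $\epsilon$-stationary. Our first convergence result bounds $K_\epsilon$ in probability and in expectation.

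**Theorem 4.** *Suppose Assumptions 1 to 3 hold and the parameters are admissible for $\epsilon$. Let $\overline K=\lfloor(f(x_0)-f_{low})/(L\Delta^3)\rfloor+1$. Then*
$$\mathbb P[K_\epsilon\le\overline K]\ge1-e^{-7\Lambda},\qquad\mathbb E[K_\epsilon]\le\overline K+1.$$
*The first $K$ iterations use at most $\Lambda^{\mathcal O(1)}\left((p+q^2/\theta^2)K+q^2\right)$ comparisons.*

*Proof.* Say that an iteration fails if it is not regular or the conclusion of Lemma 6 is false. Suppose no failure and no $\epsilon$-stationary point has occurred so far. By Lemmas 3 and 6, the next iteration fails with conditional probability at most $e^{-9\Lambda}$.

If $K_\epsilon>\overline K$ and none of the first $\overline K$ iterations fails, then $f$ decreases by at least $\overline KL\Delta^3>f(x_0)-f_{low}$. This is impossible. Therefore $\mathbb P[K_\epsilon>\overline K]\le\overline Ke^{-9\Lambda}\le e^{-7\Lambda}$.

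Let $m\le e^{3\Lambda}$ be the least multiple of $\theta^2$ with $m\ge\overline K$. At iterations $m,2m,\dots$, the algorithm starts afresh from a point of value at most $f(x_0)$, so the same argument applies. Hence $\mathbb P[K_\epsilon>jm+\overline K]\le e^{-7\Lambda(j+1)}$ for all $j\ge0$, and
$$\mathbb E[K_\epsilon]\le\overline K+m\sum_{j\ge0}e^{-7\Lambda(j+1)}\le\overline K+1.$$

By Theorems 1 and 3, an iteration uses $p\Lambda^{\mathcal O(1)}$ comparisons outside Step 2 of Algorithm 1. That step uses $\mathcal O(q^2\Lambda)$ comparisons once every $\theta^2$ iterations. ∎

Admissible parameters depend on unknown constants. A standard interleaving removes this dependence. List all parameter choices in which $\theta$, $q$ and $\Delta$ are integer powers of two, in nondecreasing order of
$$\max\{\Lambda,\ \log_2\theta,\ \log_2q,\ |\log_2\Delta|\}.$$
Start one copy of Algorithm 1 from $x_0$ for each choice. In round $m=1,2,\dots$, copy $l$ makes its next comparison if $l^2$ divides $m$. We call this the *parameter-free algorithm*. Its only inputs are $x_0$ and the comparison oracle.

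**Theorem 5.** *Suppose Assumptions 1 to 3 hold. Let $N_\epsilon$ be the number of comparisons made by the parameter-free algorithm until the set consisting of $x_0$ and all trial points contains an $\epsilon$-stationary point. There is an absolute constant $C$ such that, for every $\epsilon>0$,*
$$\mathbb E[N_\epsilon]\le C\mathcal L^C\min\left\{W_\epsilon T_\epsilon+W_\epsilon^{3/2},\ V_\epsilon T_\epsilon\right\},$$
*where $\mathcal L=\ln\left(3nT_\epsilon(1+\kappa_H/\sqrt{L\epsilon})\right)+|\ln(\epsilon/L)|$. Moreover, with $y$ ranging over $x_0$ and all trial points,*
$$\mathbb P\left[\inf_y\max\left\{\|\nabla f(y)\|,\ -\lambda_{\min}(\nabla^2f(y))\right\}=0\right]=1.$$

*Proof.* Suppose $\theta,\ell\ge1$ are powers of two with
$$\sup_x\sum_i\min\left\{\theta,\sqrt{\rho_i(x)},\rho_i(x)\right\}\le\theta\ell\le32V_\epsilon.\tag{18}$$
Take $\Lambda=\lceil C\mathcal L\rceil$, and choose powers of two
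$$\Delta\in\left[\tfrac12\Lambda^{-5}\sqrt{\epsilon/L},\ \Lambda^{-5}\sqrt{\epsilon/L}\right],\qquad q\in\left[128\Lambda^5\ell,\ 256\Lambda^5\ell\right].$$
By (2), $\Psi(\nabla^2f(x)/(L\Delta))\le2\Lambda^5\theta\ell\le p/64$. Since $V_\epsilon\le1+n\kappa_H/\sqrt{L\epsilon}$, the four quantities in the maximum in Definition 1 are at most $\Lambda^{\mathcal O(1)}e^{\mathcal L}\le e^\Lambda$. So the parameters are admissible, and $\overline K\le8\Lambda^{15}T_\epsilon$.

By Theorem 4, this copy finds an $\epsilon$-stationary point after $\mathcal L^{\mathcal O(1)}T_\epsilon$ expected iterations. Its expected number of comparisons is at most a constant times
$$\mathcal L^{\mathcal O(1)}\left((\theta\ell+\ell^2/\theta^2)\,T_\epsilon+\ell^2\right).\tag{19}$$
Its position in the list is $l=\mathcal O(\mathcal L^4)$. When it has made $N$ comparisons, all copies together have made at most $l^2N\sum_jj^{-2}\le2l^2N$. Thus a bound of the form (19) holds for $\mathbb E[N_\epsilon]$.

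It remains to choose $\theta$ and $\ell$. First take $\theta\in[W_\epsilon^{1/4},2W_\epsilon^{1/4}]$ and $\ell=2\theta^3$. In (18), the terms with $i\le\theta^3$ sum to at most $\theta^4$. The others have $\theta<i^{1/3}$, so they sum to at most $W_\epsilon\le\theta^4$. Also $\theta\ell\le32W_\epsilon\le32V_\epsilon$. Hence (18) holds, and (19) gives the first bound. The choice $\theta\in[V_\epsilon,2V_\epsilon]$ and $\ell=1$ gives the second.

Finally, each $N_{1/j}$ has finite expectation. So almost surely $N_{1/j}<\infty$ for all positive integers $j$, which proves the last claim. ∎

We finish with explicit rates. The constants $L$, $\kappa_H$, $f(x_0)-f_{low}$, $\overline\sigma$ and $\beta$ are held fixed, and $\widetilde{\mathcal O}$ hides powers of $\ln(2n/\epsilon)$.

**Corollary 1.** *Suppose Assumptions 1 to 3 hold and $\epsilon\le1$.*

*(a) $\mathbb E[N_\epsilon]=\widetilde{\mathcal O}\left(\min\{n^2+n^{4/3}\epsilon^{-3/2},\ n\epsilon^{-7/4}\}\right)$.*

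*(b) If $\operatorname{rank}\nabla^2f(x)\le r$ for all $x$, where $r\ge1$, then $\mathbb E[N_\epsilon]=\widetilde{\mathcal O}(r^2+r^{4/3}\epsilon^{-3/2})$.*

*(c) If $\sigma_i(\nabla^2f(x))\le\overline\sigma\,i^{-\beta}$ for all $x$ and $i$, then*
$$\mathbb E[N_\epsilon]=\begin{cases}\widetilde{\mathcal O}\left(\epsilon^{-\frac32-\frac1{2\beta}}\right),&1<\beta\le2,\\[4pt]\widetilde{\mathcal O}\left(\epsilon^{-\frac32-\frac2{3\beta+2}}\right),&\beta>2.\end{cases}$$

*In (b) and (c), the eigenvectors may vary with $x$.*

*Proof.* For (a), use $W_\epsilon\le1+n^{4/3}$ and $V_\epsilon\le1+n\kappa_H^{1/2}(L\epsilon)^{-1/4}$. For (b), use $W_\epsilon\le1+r^{4/3}$.

For (c), let $a=1+\overline\sigma/\sqrt{L\epsilon}$, so that $\rho_i\le ai^{-\beta}$. If $\beta\le2$, take $m=\lceil a^{1/\beta}\rceil$ to get
$$V_\epsilon\le1+\sqrt a\sum_{i\le m}i^{-\beta/2}+a\sum_{i>m}i^{-\beta}=\widetilde{\mathcal O}(a^{1/\beta}).$$
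If $\beta>2$, take $m=\lceil a^{3/(3\beta+2)}\rceil$ to get
$$W_\epsilon\le1+m^{4/3}+\sqrt a\sum_{i>m}i^{-\beta/2}=\mathcal O(a^{4/(3\beta+2)}).$$
In this case $W_\epsilon^{3/2}=\mathcal O(W_\epsilon\epsilon^{-3/2})$. Now apply Theorem 5. ∎

## 4 Conclusion

We gave a random subspace trust-region method that improves the expected iteration bound of [12] from $\mathcal O(\epsilon^{-2})$ to $\widetilde{\mathcal O}(\epsilon^{-3/2})$ and reaches second-order stationary points. Its total cost is given by (1). This lowers the general comparison complexity from $\widetilde{\mathcal O}(n^2\epsilon^{-3/2})$ to $\widetilde{\mathcal O}(n^2+n^{4/3}\epsilon^{-3/2})$. Under fast spectral decay, it gives exponents below $7/4$ with only logarithmic dependence on $n$. Since only comparisons are used, the results are unchanged if $f$ is observed through an unknown strictly increasing transformation.

The contribution is theoretical. The logarithmic factors are large, the comparisons are assumed exact, and we have not run numerical experiments. We also prove no lower bound, so we do not claim that (1) is optimal.
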